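\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{propo}{Proposition}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\eps}{\varepsilon}
\newcommand{\Cost}{\mathcal C}
\newcommand{\WW}{\mathcal W}
\newcommand{\NN}{\mathcal N}

\begin{document}

\title{The cost of fast null controls for the Burgers-alpha model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the smallest $L^\infty$ norm of a control that drives the Burgers-$\alpha$ model to rest in a short time $T$. The parameter $\alpha>0$ is fixed and the control acts on an interior interval. We prove that this cost is $O(T^{-2}\log^2(1/T))$ for every initial state in $H^1_0$. We prove a lower bound of the same order for every smooth initial state that has a nonzero derivative, of some order, at an endpoint. For initial states that vanish near both endpoints, but not identically outside the control interval, the exact order is $T^{-2}$.
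\end{abstract}

\maketitle

\section{Introduction and main results}

Fix $\alpha>0$ and $0<a<b<L$, and write $\omega=(a,b)$. For $T>0$, the controlled Burgers-$\alpha$ system reads
\begin{equation}\label{BA}
\left\{\begin{array}{lll}
y_t-y_{xx}+zy_x=v1_\omega&\text{in}&(0,L)\times(0,T),\\
z-\alpha^2z_{xx}=y&\text{in}&(0,L)\times(0,T),\\
y=z=0&\text{on}&\{0,L\}\times(0,T),\\
y(\cdot,0)=y_0&\text{in}&(0,L).
\end{array}\right.
\end{equation}
Here $v$ is the control, and the state $y$ is transported by the filtered velocity $z$. The model belongs to the family of Holm and Staley \cite{HS} and is a one-dimensional counterpart of the Leray-$\alpha$ system. Formally, $\alpha=0$ gives the Burgers equation and $\alpha=\infty$ gives the heat equation.

We write $\|\cdot\|_r$ for $L^r$ norms, in space or in space and time. Unless otherwise indicated, $C,C_1,\dots$ are positive constants that depend only on $a,b,L$ and $\alpha$. For $y_0\in H^1_0(0,L)$, the quantity to be estimated is
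\[
\Cost(y_0,T)=\inf\{\|v\|_\infty:\ \text{the solution to \eqref{BA} satisfies } y(\cdot,T)=0\}.
\]

Araruna, Fern\'andez-Cara and Souza \cite{AFS} proved that \eqref{BA} is locally null-controllable, uniformly in $\alpha$. For small $T$, their argument applies when $\|y_0\|_\infty\le e^{-C/T}$ and gives $\Cost(y_0,T)\le e^{C/T}\|y_0\|_\infty$. They also controlled arbitrary data when $\alpha>\alpha_0(y_0,T)$, and asked about global null controllability in general. The local result was extended to the Leray-$\alpha$ system in \cite{AFS2}. Global results uniform in $\alpha$ were obtained in \cite{ArFS} with two boundary controls and a force acting on the whole interval. As for the limiting equations, fast controls for the heat equation have a cost exponential in $1/T$ (see \cite{Mil}), and the Burgers equation is not globally null-controllable in small time \cite{FCG,GI}.

For $0<\alpha<\infty$, the behavior differs from both limits.

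\begin{thm}\label{upper}
There exist $C,T_0>0$, depending only on $a,b,L,\alpha$, such that
\[
\Cost(y_0,T)\le C\,\frac{\log^2(1/T)}{T^2}
\]
for all $T\in(0,T_0]$ and all $y_0\in H^1_0(0,L)$ with $\|y_0\|_\infty\le1/T$.
\end{thm}

Our main result says that this rate cannot be improved, even for one fixed initial state, however small.

\begin{thm}\label{lower}
There exists $c>0$, depending only on $a,b,L,\alpha$, with the following property. Let $y_0\in C^\infty([0,L])\cap H^1_0(0,L)$ have a nonzero derivative, of some order, at $0$ or at $L$. Then there is $T_1>0$, depending also on $y_0$, such that
\[
\Cost(y_0,T)\ge c\,\frac{\log^2(1/T)}{T^2}\qquad\forall\,T\in(0,T_1].
\]
\end{thm}

This covers every nonzero $y_0\in H^1_0(0,L)$ that is analytic on $[0,L]$. Some assumption at the endpoints is needed, as the next result shows.

\begin{thm}\label{compact}
Let $y_0\in H^1_0(0,L)$ vanish near $0$ and near $L$, but not identically in $(0,L)\setminus\omega$. Then there exist $c',C'>0$, depending also on $y_0$, such that $c'T^{-2}\le\Cost(y_0,T)\le C'T^{-2}$ for all sufficiently small $T$.
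\end{thm}

The rate can be understood as follows. A bump of height $\beta$ held inside $\omega$ requires a control of size $\beta^2$. Through the filter, it creates a drift of size $\beta$ on the whole interval. This drift vanishes at the endpoints, and it needs a time of order $\beta^{-1}\log\beta$ to bring the action of the control to the boundary layers. Hence $\beta$ should be of order $T^{-1}\log(1/T)$. Theorem~\ref{lower} shows that no other strategy does better. The difficulty is that a control of size $\beta^2$ may in principle build states of size $\beta^2T\gg\beta$, and may reverse the drift many times.

Several of our tools come from earlier work. The use of a large auxiliary flow is Coron's return method \cite{Cor}; see \cite{Mar,ArFS} for Burgers-type systems. That strong transport can reduce the cost of parabolic controls goes back to Coron and Guerrero \cite{CG} and Guerrero and Lebeau \cite{GL}. There the flow connects every point to the control region in finite time, which fails for our drift at the endpoints. We pass from a weighted inequality to a nonlinear result as in Fursikov and Imanuvilov \cite{FI}. The lower bound uses a variant of Poon's frequency function \cite{Poo}, computed in the manner of \cite{BP}. It also uses a Riccati inequality of a kind familiar from wave breaking \cite{CE}.

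Section~\ref{S2} collects auxiliary facts. Theorems~\ref{upper}, \ref{lower} and~\ref{compact} are proved in Sections~\ref{S3}, \ref{S4} and~\ref{S5}. Section~\ref{S6} contains consequences and open questions.

\section{Preliminaries}\label{S2}

Let $G$ be the inverse of $Id-\alpha^2\partial_x^2$ with Dirichlet conditions. Then
\[
\|Gw\|_\infty\le\|w\|_\infty,\qquad\|Gw\|_{W^{2,\infty}}\le C\|w\|_\infty .
\]
On a given time interval, we set $\WW=L^2_t(H^2\cap H^1_0)\cap H^1_t(L^2)$. We need two results from \cite{AFS}.

\begin{propo}\label{known}
{\rm(i)} For $y_0\in H^1_0(0,L)$ and bounded $v$, system \eqref{BA} has a unique solution with $y\in\WW$, and $\|y\|_\infty\le\|y_0\|_\infty+T\|v\|_\infty$.

{\rm(ii)} There is $C_*$ such that $\Cost(y_0,T)\le1$ whenever $T\le1$, $y_0\in H^1_0(0,L)$ and $\|y_0\|_\infty\le e^{-C_*/T}$.
\end{propo}

Part (i) is \cite[Proposition~1]{AFS}. Part (ii) is \cite[Theorem~1]{AFS} with the estimates (3.5)--(3.6) of its proof, the fixed point being taken in the unit ball.

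We also use the following standard interior estimate, obtained by scaling from the case $r=1$; see \cite[Chapters III--IV]{LSU}.

\begin{lemma}\label{local}
Let $Q_r=(x_0-r,x_0+r)\times(t_0-r^2,t_0)$. Let $w\in L^2(Q_r)$ be a local weak solution to $w_t-w_{xx}+B_1w_x+B_0w=f$, where $f$ is bounded and $r|B_1|+r^2|B_0|\le C_0$. Then $w$ and $w_x$ are continuous, up to $t=t_0$, and
\[
|w(x_0,t_0)|+r|w_x(x_0,t_0)|\le C(C_0)\big(r^{-3/2}\|w\|_{L^2(Q_r)}+r^2\|f\|_{L^\infty(Q_r)}\big).
\]
For smooth coefficients, it is enough that the equation hold in the sense of distributions.
\end{lemma}

For Dirichlet problems, we apply this lemma after odd $2L$-periodic extension.

Two functions will appear throughout:
\[
S(x)=\alpha\sinh\frac x\alpha,\qquad \xi(x)=2\alpha\tanh\frac x{2\alpha}.
\]
They satisfy
\begin{equation}\label{Sxi}
S=\alpha^2S'',\qquad S\xi'=\xi,\qquad S'\ge1,\qquad 1/C\le\xi'\le1\quad\text{on }[-L,L].
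\end{equation}
Fix $a<a_1<a_2<b_2<b_1<b$ and $Z\in C^\infty([0,L])$ such that
\[
Z(x)=-S(x)\ \text{ on }[0,a_2],\qquad Z(x)=S(L-x)\ \text{ on }[b_2,L].
\]
Then $Y=Z-\alpha^2Z''$ is supported in $[a_2,b_2]$, $GY=Z$, and $Z'\le-1$ outside $\omega$. For a Lipschitz function $\gamma=\gamma(t)$, put
\[
\NN_\gamma(w)=w_t-w_{xx}+(\gamma Z+Gw)w_x .
\]
Suppose that $w\in\WW$, and that $\NN_\gamma(w)$ is bounded and vanishes outside $\omega$. Then $y=\gamma Y+w$ solves the equations in \eqref{BA} with
\begin{equation}\label{control}
v=\NN_\gamma(w)+\gamma'Y-\gamma Y''+\gamma(\gamma Z+Gw)Y' .
\end{equation}

Next, let $\eta$ and $k$ be bounded functions of $(x,t)$ with $0\le\eta\le1$ and $k\ge0$. For any $w_0\in H^1_0(0,L)$, the problem
\begin{equation}\label{aux}
w_t-w_{xx}+\big(\gamma Z+G(\eta w)\big)w_x+kw=0,\qquad w(\cdot,0)=w_0,
\end{equation}
has a solution $w\in\WW$ with $\|w\|_\infty\le\|w_0\|_\infty$. Indeed, freeze $w$ in the term $G(\eta w)$. By the maximum principle, solving the resulting linear problem maps the ball of radius $\|w_0\|_\infty$ in $L^\infty$ into itself. This map is continuous, and it is compact because its range is bounded in $\WW$. So Schauder's theorem applies, as in \cite[Proposition~1]{AFS}.

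Finally, we fix a smooth nonincreasing function $\vartheta$, equal to $1$ on $[0,1/3]$ and to $0$ on $[2/3,\infty)$. We write $\Lambda=\log(1/T)$.

\section{Fast null controls of polynomial size}\label{S3}

We prove Theorem~\ref{upper} with the help of a linear result for the operator
\[
P=\partial_t-\partial_x^2+\beta Z\partial_x,\qquad\beta\text{ large}.
\]
Choose $\nu_0>0$ such that $\nu_0\int\psi^2\xi'\,dx\le\int\psi_x^2\xi'\,dx$ for all $\psi\in H^1_0(-L,L)$. Set
\[
\tau=\frac{4\log\beta}\beta,\qquad\nu(t)=\nu_0e^{\beta t},\qquad\rho(t)=\exp\Big(\frac{\beta t}2+\int_0^t\nu\Big).
\]
Then $\rho\ge1$, $\rho\le C$ on $[0,1/\beta]$, and $\rho(\tau)\ge e^{\beta^2}$ for large $\beta$. For functions on $(0,L)\times(0,\tau)$, let
\[
\|w\|_*=\|\rho w\|_\infty+\|\rho w_x\|_\infty+\|\rho Pw\|_\infty .
\]

\begin{propo}\label{linear}
For all large $\beta$, there is a linear map $\mathcal K:L^\infty((0,L)\times(0,\tau))\to\WW$ such that $w=\mathcal Kf$ satisfies
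\[
w(\cdot,0)=0,\qquad Pw=f\ \text{ outside }\omega,\qquad\|w\|_*\le\beta^9\|\rho f\|_\infty .
\]
\end{propo}

We first deduce the theorem.

\begin{proof}[Proof of Theorem~\ref{upper}]
Take $\beta=220\Lambda/T$ and
\[
t_1=\frac{50\log\beta}{\beta},\qquad t_2=t_1+\tau,\qquad t_3=t_2+\frac1\beta .
\]
For small $T$ we have $\log\beta\le2\Lambda$, so $t_3\le T/2$. On $[0,t_3]$ we look for $y=\gamma Y+w$, where $\gamma(t)=\min\{\beta^2t,\ \beta,\ \beta^2(t_3-t)\}$.

\smallskip
\textsc{a) Polynomial smallness.} Let $\hat w$ solve \eqref{aux} on $(0,t_2)$ with $w_0=y_0$, $\eta=1$ and $k=(1+\|Z'\|_\infty)\gamma1_\omega$. Then $|\hat w|\le1/T\le\beta$ and
\[
\frac d{dt}\|\hat w\|_2^2\le\int_0^L\big(\gamma Z'+(G\hat w)_x-2k\big)\hat w^2\,dx\le\Big(-\gamma+\frac CT\Big)\|\hat w\|_2^2 .
\]
Thus $\|\hat w(\cdot,t)\|_2\le C\beta e^{-\beta t/2}$. Lemma~\ref{local} with $r=1/\beta$ gives
\begin{equation}\label{polysmall}
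|\hat w|+|\hat w_x|\le C\beta^{-22}\qquad\text{for }t_1\le t\le t_2.
\end{equation}
We set $w=\hat w$ on $[0,t_1]$. There $\NN_\gamma(w)=-k\hat w$ vanishes outside $\omega$ and is bounded by $C\beta^2$.

\smallskip
\textsc{b) Exponential smallness.} On $[t_1,t_2]$ we have $\gamma=\beta$. Translate this interval to $[0,\tau]$ and put $w^0(x,t)=\vartheta(\beta t)\hat w(x,t_1+t)$. By \eqref{polysmall} and the equation for $\hat w$, we have $\|w^0\|_*\le\beta^{-20}$. Consider the map
\[
\Psi(f)=-Pw^0-(Gw)w_x,\qquad\text{where } w=w^0+\mathcal Kf,
\]
on the ball $\|\rho f\|_\infty\le2\beta^{-20}$. On this ball $\|w\|_*\le3\beta^{-11}$. Hence $\|\rho\Psi(f)\|_\infty\le\beta^{-20}+9\beta^{-22}$, and $\Psi$ has Lipschitz constant at most $6\beta^{-2}$ in the weighted norm. So $\Psi$ has a fixed point.

The corresponding $w$ starts from $\hat w(\cdot,t_1)$. Moreover, $\NN_\gamma(w)=Pw+(Gw)w_x$ vanishes outside $\omega$ and is bounded by $1$. In the original time variable,
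\[
\|w(\cdot,t_2)\|_\infty\le1/\rho(\tau)\le e^{-\beta^2}.
\]

\textsc{c) Return to rest.} On $[t_2,t_3]$, continue $w$ by \eqref{aux} with $\eta=1$ and $k=0$. Formula \eqref{control} now gives a control on $[0,t_3]$ with $\|v\|_\infty\le C\beta^2$. Since $\gamma(0)=\gamma(t_3)=0$, the state satisfies $y(\cdot,0)=y_0$ and
\[
\|y(\cdot,t_3)\|_\infty\le e^{-\beta^2}\le e^{-2C_*/T}.
\]
Proposition~\ref{known}(ii), applied on $[t_3,T]$, completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{linear}]
We construct a function supported in $[0,a_1]$ that solves the equation on $(0,a)$. The construction near $L$ is symmetric, and $\mathcal Kf$ is the sum of the two functions.

Let $\mathcal O=(-a_2,a_2)$. On $\mathcal O$ we take $P=\partial_t-\partial_x^2-\beta S\partial_x$ and extend $f$ as an odd function. Denote by $\langle\cdot,\cdot\rangle$ and $|\cdot|_\xi$ the scalar product and norm of $L^2(\mathcal O;\xi'dx)$. By \eqref{Sxi}, the formal adjoint of $P$ for the measure $\xi'\,dx\,dt$ is
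\[
P^*\phi=-\phi_t-\frac{(\xi'\phi)_{xx}}{\xi'}+\beta S\phi_x+\beta\phi .
\]
For $\psi\in C_c^\infty(\mathcal O\times[0,\tau))$, we therefore have
\[
\mathcal L\psi:=\rho^{-1}P^*(\rho\psi)=-\mathcal A\psi-\mathcal B\psi-\frac{(\xi''\psi)_x}{\xi'},
\]
where
\[
\mathcal A\psi=\psi_t-\beta\Big(S\psi_x+\frac\psi2\Big),\qquad\mathcal B\psi=\frac{(\xi'\psi_x)_x}{\xi'}+\nu\psi .
\]
Integration by parts and the identity $S\xi'=\xi$ give
\[
\Big\langle S\psi_x+\frac\psi2,\psi\Big\rangle=0,\qquad
-\int_{\mathcal O}\Big(S\psi_x+\frac\psi2\Big)(\xi'\psi_x)_x\,dx=\int_{\mathcal O}S'\xi'\psi_x^2\,dx\ge|\psi_x|_\xi^2 .
\]
Put $\mathcal I=\nu|\psi|_\xi^2-|\psi_x|_\xi^2$. Since $\nu'=\beta\nu$,
\[
2\langle\mathcal A\psi,\mathcal B\psi\rangle\ge\mathcal I'-\beta\nu|\psi|_\xi^2+2\beta|\psi_x|_\xi^2=\mathcal I'-\beta\mathcal I+\beta|\psi_x|_\xi^2 .
\]
The left side is at most $|\mathcal A\psi+\mathcal B\psi|^2_\xi\le2|\mathcal L\psi|_\xi^2+C|\psi_x|_\xi^2$. Also $\mathcal I(\tau)=0$, and $\mathcal I(0)\le0$ by the choice of $\nu_0$. We multiply by $e^{-\beta t}$, integrate, and use $e^{\beta\tau}=\beta^4$. For large $\beta$, we obtain
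\begin{equation}\label{carleman}
\int_0^\tau|\psi|_\xi^2\,dt\le\frac{4\beta^3}{\nu_0}\int_0^\tau|\mathcal L\psi|_\xi^2\,dt .
\end{equation}

By \eqref{carleman}, the functional $\mathcal L\psi\mapsto\int_0^\tau\langle\rho f,\psi\rangle\,dt$ is well defined and bounded for the $L^2$ norm. Let $h$ be its Riesz representative in the closure of the range of $\mathcal L$. Set $\tilde w=h/\rho$ for $t>0$ and $\tilde w=0$ for $t<0$. Then $\tilde w$ depends linearly on $f$, and
\[
P\tilde w=f1_{\{t>0\}}\ \text{ in }\mathcal D'(\mathcal O\times(-\infty,\tau)),\qquad\|\rho\tilde w\|_2\le\beta^2\|\rho f\|_\infty .
\]
These properties persist when $\tilde w$ is replaced by its odd part, so we take $\tilde w$ odd.

We have $\rho'/\rho\le C\beta^4$, so $\rho$ varies by a bounded factor on time intervals of length $\beta^{-4}$. Lemma~\ref{local} with $r=\beta^{-2}$ shows that $\tilde w$ is continuous and that
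\[
\rho\,(|\tilde w|+|\tilde w_x|)\le C\beta^7\|\rho f\|_\infty\quad\text{on }[0,a_1]\times[0,\tau].
\]
Let $\chi$ be smooth, with $\chi=1$ on $[0,a]$ and $\chi=0$ on $[a_1,L]$. The function $\chi\tilde w$ has zero initial and boundary values, and
\[
P(\chi\tilde w)=\chi f-2\chi'\tilde w_x-(\chi''+\beta S\chi')\tilde w .
\]
Hence $\chi\tilde w\in\WW$ and $\|\chi\tilde w\|_*\le C\beta^8\|\rho f\|_\infty$.
\end{proof}

\section{The lower bound}\label{S4}

This section contains the proof of Theorem~\ref{lower}. The change $y(x,t)\mapsto-y(L-x,t)$ preserves the equations and reflects $\omega$. So we may assume that $y_0$ has a zero of finite order at $x=0$. We suppose that
\begin{equation}\label{hyp}
y(\cdot,T)=0,\qquad\|v\|_\infty\le\lambda^2,\qquad\lambda=\eps\Lambda/T,
\end{equation}
and derive a contradiction. The number $\eps\in(0,1/2]$ will be small in terms of $a,b,L,\alpha$ only. Throughout, $T$ is small in terms of these data, $\eps$ and $y_0$. The constants $C$ depend neither on $\eps$ nor on $y_0$.

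\subsection{First estimates}
Put $A=2\lambda^2T$. Then
\[
\|y\|_\infty\le A,\qquad 1/T\le\lambda\le A\le\Lambda^2/T,\qquad A/\lambda=2\eps\Lambda,\qquad e^{\lambda T}=T^{-\eps}.
\]
A \emph{characteristic} is a solution to $X'(t)=z(X(t),t)$. Since $|z_x|\le CA$ and $z$ vanishes at the endpoints, characteristics preserve their order and do not leave $(0,L)$. We claim that
\begin{equation}\label{grad}
\Gamma:=\|y_x\|_\infty\le CA^{3/2}\le C\Lambda^3T^{-3/2}.
\end{equation}
To see this, extend $y$ and $z$ oddly and periodically in $x$. For $t<0$ set $y=y_0$ and $z=0$, so that the equation holds there with the bounded source $-y_0''$. In the frame moving with the characteristic through a given point, the drift is $z(X(t)+x,t)-z(X(t),t)=O(A|x|)$. Lemma~\ref{local} with $r=A^{-1/2}$ then gives $r|y_x|\le C(A+r^2\lambda^2)\le CA$ at that point.

Define
\[
q(t)=z_x(0,t),\qquad J(t)=\exp\Big(-\int_t^Tq\Big),\qquad g=z-qS .
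\]
Thus $|q|\le CA$, $J'=qJ$ and $J(T)=1$. The function $J$ measures the dilation of the flow at $x=0$. Since $g-\alpha^2g_{xx}=y$ and $g=g_x=0$ at $x=0$,
\begin{equation}\label{volterra}
g(x,t)=-\alpha^{-2}\int_0^xS(x-x')\,y(x',t)\,dx'.
\end{equation}

The first lemma limits the oscillations of $J$.

\begin{lemma}\label{riccati}
If $I\subset[0,T]$ is a closed interval of length at most $1/\lambda$, then $\int_I|q|J^2\,dt\le C\max_IJ^2$.
\end{lemma}

\begin{proof}
Let $h(x)=S(L-x)/S(L)$. Then $\alpha^2q=\int_0^Lhy\,dx$. Moreover $zy_x=F_x$, where
\[
F=\tfrac12z^2-\alpha^2\big(\tfrac12z^2\big)_{xx}+\tfrac32\alpha^2z_x^2,\qquad F(0,t)=\tfrac12\alpha^2q^2 .
\]
The first two terms of $F$ together have zero integral against $h'$, because $h'=\alpha^2h'''$ and $z^2$ vanishes with its derivative at both endpoints. Hence
\[
\alpha^2q'=\tfrac12\alpha^2q^2+\tfrac32\alpha^2\int_0^Lh'z_x^2\,dx+\int_0^Lh\,(y_{xx}+v1_\omega)\,dx .
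\]
We have $h'<0$, and the last integral is at most $C(\Gamma+\lambda^2)$. By \eqref{grad}, it follows that $q'\le q^2/2+C_1\lambda^2$.

After dividing $I$ into a bounded number of pieces, we may assume that its length is at most $1/((2+C_1)\lambda)$. Then, once $q\le\lambda$ at some time in $I$, we have $q\le2\lambda$ at all later times in $I$. Before the first such time, $q_+J^2=(J^2)'/2$. Therefore $\int_Iq_+J^2\,dt\le C\max_IJ^2$. We conclude from the identity $|q|J^2=2q_+J^2-(J^2)'/2$.
\end{proof}

\subsection{Dilation of a region where the state is small}
A priori, $\log J$ can vary at a rate of order $A$. We now show that, if $y$ is small near the boundary at one instant, then $J$ obeys a bound with the much smaller rate $\lambda$, in both directions of time.

\begin{lemma}\label{dilation}
There is $K_0\ge1$, depending only on $a,b,L,\alpha$, such that the following holds for small $\eps$. Let $I\subset[0,T]$ be a closed interval on which $J\ge T^{1/5}$. Suppose that $t_*\in I$ and $x_*\in(0,L)$ satisfy
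\[
\int_0^{x_*}|y(x,t_*)|\,dx\le\xi(x_*),\qquad\zeta_*:=\frac{\xi(x_*)}{J(t_*)}\ge T^{1/50}.
\]
Then $J(t)\le K_0\,\zeta_*^{-1}e^{K_0\lambda|t-t_*|}$ for all $t\in I$.
\end{lemma}

\begin{proof}
\textsc{a) Two differential inequalities.} Set
\[
M(x,t)=\int_0^x\xi'y\,dx',\qquad m(x,t)=\max_{[0,x]}|M(\cdot,t)| .
\]
Write $y=M_x/\xi'$ in \eqref{volterra} and in its $x$-derivative, and integrate by parts. This gives $|g|+|g_x|\le Cm$, and hence $|g|\le Cxm$. Since $z\xi'=q\xi+g\xi'$, the equation for $y$ yields
\[
M_t+zM_x-qM=\int_0^x(g\xi')_x\,(g-\alpha^2g_{xx})\,dx'+\int_0^x\xi'(y_{xx}+v1_\omega)\,dx' .
\]
In the first integral, $g_{xx}$ occurs only in the terms $\xi'g_xg_{xx}$ and $\xi''gg_{xx}$. One integration by parts removes it from both. Consequently,
\begin{equation}\label{Meq}
|M_t+zM_x-qM|\le C\big(m^2+\Gamma+\lambda^21_{\{x>a\}}\big).
\end{equation}

To a characteristic $X$ we associate
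\[
\zeta(t)=\frac{\xi(X(t))}{J(t)},\qquad\mu(t)=\frac{m(X(t),t)}{\xi(X(t))}.
\]
Then $(\log\zeta)'=(\xi'g/\xi)(X(t),t)$. The product $\mu\zeta$ is the supremum of $|M|/J$ over the characteristics to the left of $X$. Along each of them, \eqref{Meq} bounds the derivative of $M/J$. So $\mu\zeta$ is Lipschitz, and $J|(\mu\zeta)'|$ is bounded by the right side of \eqref{Meq} at $x=X(t)$. Using $J\zeta=\xi(X)\le\xi(L)$, we obtain
\begin{equation}\label{odes}
|(\log\zeta)'|\le C_2\mu,\qquad|\mu'|\le C_2\Big(\mu^2+\frac\Gamma{J\zeta}+\lambda^21_{\{X>a\}}\Big).
\end{equation}

\textsc{b) One short interval.} Let $I'\subset I$ be an interval of length at most $\delta=1/(12C_2\lambda)$. Suppose that $\mu\le\lambda$ and $\zeta\ge T^{1/25}$ at one endpoint of $I'$. Then, throughout $I'$, we have $\mu\le2\lambda$, and $\zeta$ stays within a factor $2$ of its value at that endpoint.

Indeed, as long as these two properties hold, \eqref{grad} gives
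\begin{equation}\label{visc}
\Gamma/(J\zeta)\le C\Lambda^3T^{-3/2-1/5-1/25}\le T^{-7/4}\le\lambda^2 .
\end{equation}
By \eqref{odes}, $\mu$ then changes by at most $\lambda/2$ and $\log\zeta$ by at most $1/6$. The claim follows by continuity.

\smallskip
\textsc{c) Iteration.} Let $\kappa=\xi(a)/(8\xi(L))$. Fix a direction of time and consider the times $t_k=t_*\pm k\delta$ that belong to $I$. Let $I_k$ be the part of $I$ between $t_k$ and $t_k\pm\delta$. Since $k\le12C_2\eps\Lambda$, we have $\kappa^{-k-1}\le T^{-1/50}$ if $\eps$ is small. We show by induction that there is a characteristic $X_k$ whose values at $t_k$ satisfy
\begin{equation}\label{induct}
\zeta_k\ge\kappa^k\zeta_*,\qquad\mu_k\le(2\kappa^{-k}-1)T^{-3/4}.
\end{equation}
For $k=0$, take the characteristic through $(x_*,t_*)$.

If \eqref{induct} holds, Step b) applies to $X_k$ on $I_k$. Since $J\zeta\le\xi(L)$, we get
\begin{equation}\label{Jk}
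J\le2\xi(L)/\zeta_k\quad\text{on }I_k .
\end{equation}
Let $X_{k+1}$ be the characteristic with $\zeta(t_k)=2\kappa\zeta_k$. It lies to the left of $X_k$, so it satisfies $\mu(t_k)\le\mu_k/(2\kappa)\le\lambda$. Also $\zeta(t_k)\ge T^{1/25}$. Thus Step b) applies to $X_{k+1}$ as well. With \eqref{Jk}, it gives
\[
\zeta\ge\kappa\zeta_k,\qquad \xi(X_{k+1})=J\zeta\le8\kappa\xi(L)=\xi(a)\quad\text{on }I_k.
\]
So $X_{k+1}$ does not enter $\omega$ during $I_k$. By \eqref{odes} and \eqref{visc}, $|\mu'|\le2C_2\lambda\mu+C_2T^{-7/4}$ along it. Hence $\mu\le\mu_k/\kappa+T^{-3/4}$ on $I_k$, which proves \eqref{induct} for $k+1$.

On $I_k$ we have $k\le12C_2\lambda|t-t_*|$. The lemma follows from \eqref{induct} and \eqref{Jk}.
\end{proof}

\subsection{A frequency function at the boundary}
Define
\[
s(t)=T+\int_t^TJ^{-2},\qquad p=J^2s .
\]
Then $p'=2qp-1$ and $p(T)=T\ge1/A$. In particular, $p$ is decreasing wherever $p<1/(CA)$, for a suitable $C\geq 1$. Therefore
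\begin{equation}\label{plow}
p\ge1/(CA)\quad\text{on }[0,T].
\end{equation}

Let $K\ge K_0$ be a constant, to be fixed in terms of $a,b,L,\alpha$ only. We require $K\eps\le1/100$. Let $t_0$ be the smallest time in $[0,T]$ such that
\begin{equation}\label{t0}
s(t)\le T^{2/3}e^{K\lambda(T-t)}\quad\text{for all }t\in I:=[t_0,T].
\end{equation}
Note that $t_0<T$. On $I$ we have $s\le T^{2/3-1/100}$, so \eqref{plow} gives $J\ge T^{1/5}$. As $y(\cdot,T)=0$, Lemma~\ref{dilation} applies with $t_*=T$ and $x_*=L/2$. We obtain
\begin{equation}\label{onI}
T^{1/5}\le J\le CT^{-1/100},\qquad p\le T^{3/5}\qquad\text{on }I.
\end{equation}
On $I$ we also use the variable
\[
\theta(t)=\log\frac{s(t_0)}{s(t)},\qquad\text{for which}\quad\theta'=\frac1p,\quad0\le\theta\le\Lambda .
\]

Fix a smooth $\chi:[0,a]\to[0,1]$, equal to $1$ on $[0,a/2]$ and to $0$ near $a$. On $(0,a)$, set
\[
\Phi=\frac{\xi^2}{8p},\qquad u=e^{-\Phi}\chi y,\qquad W=\Phi_t+qS\Phi_x-\Phi_x^2=\frac{\xi^2\,(2-(\xi')^2)}{16p^2}.
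\]
Finally, let
\[
H=\int_0^au^2\,dx,\qquad D=\int_0^a(u_x^2+Wu^2)\,dx,\qquad N=\frac{pD}H\quad(\text{where }H>0).
\]

\begin{lemma}\label{freq}
There is $c_1\in(0,\xi(a/2)^2/8]$, depending only on $a,b,L,\alpha$, with the following property. Let $T^{-1/2}\le n\le T^{-3/4}$ and $E(t)=10n(1+\theta(t))$. Assume that
\begin{equation}\label{cond}
\max_I\,pE\le c_1,\qquad\int_I|q|\,pE\,dt\le c_1 .
\end{equation}
Then:
\begin{itemize}
\item[(i)] $|(\log H)'+2N\theta'|\le CA$ at almost every time in $I$ at which $H\ge e^{-E}$;
\item[(ii)] there is no time in $I$ at which both $H\ge e^{-n}$ and $N\le n$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\mathcal Su=-u_{xx}+Wu$ and $B=qS-2\Phi_x$. The control vanishes on $(0,a)$, so
\[
u_t+Bu_x+\tfrac12B_xu+\mathcal Su=f,
\]
where
\[
f=\tfrac12qS'u+e^{-\Phi}\big[-\chi gy_x+(qS\chi'-\chi'')y-2\chi'y_x\big].
\]
Both $u$ and $B$ vanish at $x=0$, and $u=0$ near $x=a$. With the scalar product of $L^2(0,a)$, integration by parts gives
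\begin{gather}
H'=-2D+2(f,u),\qquad D'=-2\|\mathcal Su\|_2^2+2(f,\mathcal Su)+\mathcal R,\label{HD}\\
\mathcal R=\int_0^a\Big[-2B_xu_x^2+\big(W_t+BW_x+\tfrac12B_{xxx}\big)u^2\Big]dx .\notag
\end{gather}
In Steps a) and b) we work at times when $H\ge e^{-E}$.

\smallskip
\textsc{a) The source term.} For $0\le x'\le x$, we have $\Phi(x)-\Phi(x')\ge(x-x')^2/(Cp)$. So, on $(0,a/2)$, \eqref{volterra} gives
\[
|e^{-\Phi}g|(x)\le C\int_0^x(x-x')e^{-(x-x')^2/(Cp)}|u(x')|\,dx' .
\]
By Young's inequality, $\|e^{-\Phi}gy_x\|_{L^2(0,a/2)}\le Cp\Gamma H^{1/2}$. Here $p\Gamma\le A$, by \eqref{grad} and \eqref{onI}.

On $(a/2,a)$, we have $\Phi\ge c_1/p\ge E$. There the second term of $f$ is bounded by $CA^3e^{-E}\le H^{1/2}$, since $E\ge T^{-1/2}$. Therefore
\begin{equation}\label{fbound}
\|f\|_2\le CA\,H^{1/2}.
\end{equation}
With the first identity in \eqref{HD}, this proves (i).

\smallskip
\textsc{b) The frequency.} Let $\tilde u=\mathcal Su-(D/H)u$. From \eqref{HD},
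\[
\Big(\frac DH\Big)'=\frac{\mathcal R-2\|\tilde u\|_2^2+2(f,\tilde u)}H\le\frac{\mathcal R+\|f\|_2^2/2}H .
\]
Write $\varpi=|q|+1/p$, so that $\varpi\le CA$. The functions $S$ and $\xi\xi'$ are odd, with derivative $1$ at $0$, and $p'/(2p)=q-1/(2p)$. Hence
\[
B=\frac{p'}{2p}x+O(\varpi x^3),\qquad B_x=\frac{p'}{2p}+O(\varpi x^2),\qquad B_{xxx}=O(\varpi).
\]
Moreover, $W_t=-2(p'/p)W$ and $W_x/W=2/x+O(x)$. It follows that
\[
\mathcal R\le-\frac{p'}pD+C\varpi\int_0^ax^2(u_x^2+Wu^2)\,dx+CAH .
\]
The region $\xi^2\le8pE$ contributes at most $CpED$ to the last integral. Elsewhere $\Phi\ge E$, so the integrand is at most $CA^4e^{-2E}\le H$. Using \eqref{fbound}, we arrive at
\begin{equation}\label{Nineq}
N'\le C_3(1+|q|p)E\,N+CpA^2 .
\end{equation}

\textsc{c) Propagation.} Fix $c_1$ so that $C_3c_1\le1/2$. We have $\int_IE\,dt\le20\Lambda T^{1/4}$. So, by \eqref{cond} and \eqref{onI},
\[
\exp\Big(C_3\int_I(1+|q|p)E\,dt\Big)\le2,\qquad C\int_IpA^2\,dt\le C\Lambda^4T^{-2/5}\le n .
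\]
Suppose that $H\ge e^{-n}$ and $N\le n$ at some time in $I$. From then on, as long as $H\ge e^{-E}$, Gronwall's lemma and \eqref{Nineq} give $N\le4n$. Then (i) gives
\[
-\log H\le n+8n\theta+CAT\le2n+8n\theta<E .
\]
By continuity, $H>e^{-E}$ up to time $T$. This is impossible, since $H(T)=0$.
\end{proof}

\subsection{End of the proof of Theorem~\ref{lower}}
We show that neither $t_0=0$ nor $t_0>0$ can occur.

\smallskip
\textsc{a) The case $t_0=0$.} Take $n=T^{-1/2}$. By \eqref{onI}, $pE\le20\Lambda T^{1/10}$. Since $\int_0^T|q|\,dt\le C\Lambda^2$, condition \eqref{cond} holds.

Let $j\ge1$ be the order of the zero of $y_0$ at $0$. Taylor's formula and the scaling $x\mapsto x/\sqrt{p(0)}$ give
\[
H(0)\ge p(0)^{j+1/2}/C_{y_0},\qquad D(0)\le C_{y_0}\,p(0)^{j-1/2},
\]
with $C_{y_0}$ independent of $T$. Thus $N(0)\le n$ and, by \eqref{plow}, $H(0)\ge e^{-n}$. This contradicts Lemma~\ref{freq}(ii).

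\smallskip
\textsc{b) The case $t_0>0$.} Now equality holds in \eqref{t0} at $t=t_0$. Therefore
\begin{equation}\label{fast}
T^{2/3}\le s(t_0)\le T^{2/3-1/100},\qquad\theta(t)\ge K\lambda(t-t_0)\quad\text{on }I.
\end{equation}
Define
\[
J_*=\max_{t\in I}J(t)e^{-K_0\lambda(t-t_0)},\qquad n=\frac{36K_0^2}{J_*^2\,s(t_0)} .
\]
From $J(T)=1$ and \eqref{onI}, we get $T^{1/100}\le J_*\le CT^{-1/100}$. Hence $T^{-1/2}\le n\le T^{-3/4}$.

We check \eqref{cond} using the intervals
\[
I^j=I\cap[t_0+j/\lambda,\ t_0+(j+1)/\lambda],\qquad j\ge0.
\]
By \eqref{fast}, $1/p(t_0)=\theta'(t_0)\ge K\lambda\ge1/T$. Since $p'\le CAp$, on $I^0$ we have $p\le T^{1-C\eps}\le T^{9/10}$ for small $\eps$. So $pE\le20\Lambda T^{3/20}$ on $I^0$, and this interval contributes $o(1)$ to both quantities in \eqref{cond} as $T\to0$.

On $I^j$ with $j\ge1$, \eqref{fast} gives
\[
pE=360K_0^2\,\frac{J^2}{J_*^2}(1+\theta)e^{-\theta}\le720K_0^2\,\frac{J^2}{J_*^2}\,e^{-Kj/2}.
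\]
Also $J\le J_*e^{K_0(j+1)}$ on $I^j$. By Lemma~\ref{riccati},
\[
\sum_{j\ge1}\Big(\max_{I^j}pE+\int_{I^j}|q|pE\,dt\Big)\le C\sum_{j\ge1}e^{2K_0(j+1)-Kj/2},
\]
where empty intervals are omitted. We now fix $K$ so that the right side is at most $c_1/2$, and then fix $\eps$. Thus \eqref{cond} holds.

Since $\theta(T)\ge\Lambda/3$, there is $t_1\in I$ with $\theta(t_1)=1$. By \eqref{fast}, $\lambda(t_1-t_0)\le1/K$. We claim that
\begin{equation}\label{Hsmall}
H(t_*)<e^{-n}\quad\text{for some }t_*\in[t_0,t_1].
\end{equation}
Otherwise, Lemma~\ref{freq}(i) would give
\[
2\int_{t_0}^{t_1}N\theta'\,dt\le\log(LA^2)+n+CAT\le2n .
\]
Then $N\le n$ at some time in $[t_0,t_1]$, against Lemma~\ref{freq}(ii).

Define $x_*$ by $\xi(x_*)^2=2np(t_*)$. By \eqref{cond}, $x_*\le a/2$. At time $t_*$ we have $2\Phi\le n/2$ on $(0,x_*)$. So \eqref{Hsmall} and \eqref{plow} give
\[
\int_0^{x_*}|y(x,t_*)|\,dx\le L^{1/2}e^{-n/4}\le\xi(x_*).
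\]
Furthermore, as $s(t_*)\ge s(t_0)/e$,
\[
\frac{\xi(x_*)}{J(t_*)}=\sqrt{2ns(t_*)}\ge\frac{3K_0}{J_*}\ge T^{1/50}.
\]
We can therefore apply Lemma~\ref{dilation} a second time, now from $t_*$. For all $t\in I$,
\[
J(t)\le\frac{J_*}3\,e^{K_0\lambda|t-t_*|}\le\frac e3\,J_*\,e^{K_0\lambda(t-t_0)}.
\]
Since $e<3$, this contradicts the definition of $J_*$.

\smallskip
Hence \eqref{hyp} is impossible for small $T$, and Theorem~\ref{lower} holds with $c=\eps^2$.\qed

\section{Initial states that vanish near the boundary}\label{S5}

We prove Theorem~\ref{compact}. In this section, constants may depend on $y_0$.

\smallskip
\textsc{a) Upper bound.} This time the drift is directed towards $\omega$. Choose $\sigma_*>0$ so large that $y_0(x)=0$ whenever $\xi(x)\le e^{-\sigma_*}\xi(a_2)$ or $\xi(L-x)\le e^{-\sigma_*}\xi(L-b_2)$. Take $\chi\in C_c^\infty(\omega)$ with $0\le\chi\le1$ and $\chi=1$ on $[a_1,b_1]$. For a small $\tau>0$, put
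\[
\sigma(t)=\sigma_*\big(1-\vartheta(t/\tau)\big),\qquad\gamma=-\sigma',\qquad\eta=1-\big(1-\vartheta(t/\tau)\big)\chi .
\]
Let $\hat w$ solve \eqref{aux} on $(0,\tau)$ with $k=0$ and $w_0=y_0$, and let $w=\eta\hat w$. Then
\[
\NN_\gamma(w)=\big(\eta_t-\eta_{xx}+(\gamma Z+Gw)\eta_x\big)\hat w-2\eta_x\hat w_x ,
\]
which is supported in $\omega\times[\tau/3,\tau]$. Lemma~\ref{local} with $r=\tau$ gives $|\hat w_x|\le C/\tau$ there. By \eqref{control}, $y=\gamma Y+w$ is a controlled solution starting from $y_0$, with $\|v\|_\infty\le C\tau^{-2}$.

On $(0,a_2)$ the drift is $\sigma'S+Gw$. The function $\zeta=e^{-\sigma}\xi$ satisfies $\zeta_t+\sigma'S\zeta_x=0$, $0<\zeta_x\le1$ and $\zeta_{xx}\le0$. So, for $\ell\ge\|y_0\|_\infty$,
\[
\overline w=\|y_0\|_\infty\exp\Big(\ell\big(\zeta-e^{-\sigma_*}\xi(a_2)\big)+2\ell^2t\Big)
\]
is a supersolution. It dominates $|\hat w|$ at $t=0$, at $x=0$ and at $x=a_2$, hence on all of $(0,a_2)\times(0,\tau)$.

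Let $d=e^{-\sigma_*}(\xi(a_2)-\xi(a_1))$ and $\ell=d/(4\tau)$. We obtain $|\hat w(\cdot,\tau)|\le\|y_0\|_\infty e^{-d^2/(8\tau)}$ on $[0,a_1]$. A similar bound holds on $[b_1,L]$. Since $y(\cdot,\tau)=(1-\chi)\hat w(\cdot,\tau)$, it follows that $\|y(\cdot,\tau)\|_\infty\le Ce^{-1/(C\tau)}$. If $\tau$ is a sufficiently small fixed multiple of $T$, Proposition~\ref{known}(ii) applies on $[\tau,T]$. Thus $\Cost(y_0,T)\le C'T^{-2}$.

\smallskip
\textsc{b) Lower bound.} There is an interval $[x_0-r,x_0+r]\subset(0,L)\setminus\omega$ on which $|y_0|\ge m>0$. We treat the case $y_0\ge m$; in the other case the same comparison applies to $-y$. Let $v$ be a null control and $A=\|y\|_\infty$. Since $|z|\le A$, the maximum principle gives, on this interval and for any $\ell>0$,
\begin{equation}\label{barrier}
y(x,t)\ge m-(m+A)\sum_\pm\exp\Big(\ell\big(\pm(x-x_0)-r\big)+(\ell^2+A\ell)t\Big).
\end{equation}
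Suppose that $A\le r/(4T)$ and take $\ell=r/(4T)$. Then $y(x_0,T)\ge m-2(m+A)e^{-r^2/(8T)}$, which is positive for small $T$. This is a contradiction. Therefore $\|y_0\|_\infty+T\|v\|_\infty\ge A>r/(4T)$, and the lower bound follows.\qed

\section{Additional comments and questions}\label{S6}

\subsection{Controls of prescribed amplitude}
Null controls can be extended by zero, so $\Cost(y_0,T)$ is nonincreasing in $T$. Our results therefore also describe the minimal control time under the constraint $\|v\|_\infty\le V$. As $V\to\infty$, this time has exact order $V^{-1/2}\log V$ for the data in Theorem~\ref{lower}, and $V^{-1/2}$ for the data in Theorem~\ref{compact}.

\subsection{The role of $\alpha$}
By the same monotonicity, Theorem~\ref{upper} implies that $\Cost(y_0,T)<\infty$ for all $y_0\in H^1_0(0,L)$, $T>0$ and $\alpha>0$. Thus the threshold $\hat\alpha(y_0,T)$ of \cite[Section~6.2]{AFS} is zero. As noted there, controls for large data cannot in general remain bounded as $\alpha\to0^+$. Accordingly, our constants depend on $\alpha$.

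The polynomial rate is due to the nonlinear term. For the heat equation, \eqref{barrier} holds without the term $A\ell$, and the choice $\ell=r/(2T)$ gives $2(m+A)\ge m\,e^{r^2/(4T)}$. For that equation, every initial state that does not vanish outside $\omega$ has a cost exponential in $1/T$.

\subsection{Some open questions}
For the data in Theorem~\ref{lower}, the lower and upper limits of $T^2\Lambda^{-2}\Cost(y_0,T)$ as $T\to0$ lie between two positive constants independent of $y_0$. We do not know whether the limit exists. We have not determined the rate for data that vanish to infinite order at both endpoints without vanishing near both. The corresponding questions for the $L^2$ norm of the control, and for the boundary control problem of \cite[Section~6.1]{AFS}, are also left open.

\end{document}
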